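\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pe}{\mathbb{P}_e}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\iv}{\mathbf{i}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Second-Order Coding Bounds for the MIMO Quasi-Static Rayleigh Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiple-input multiple-output (MIMO) quasi-static channel with i.i.d.\ Rayleigh fading, known only to the receiver, is considered under a per-codeword energy constraint. The signal-to-noise ratio is fixed, and the block-length $n$ and the antenna numbers $K$ and $N$ grow at fixed ratios. In this regime Hoydis, Couillet, and Piantanida bounded the optimal average error probability at rates within $O(1/\sqrt{nK})$ of the asymptotic capacity, by means of a central limit theorem (CLT) for the information density. We give a short, self-contained proof of both the bounds and the CLT. It separates the contributions of the channel eigenvalues, the channel eigenvectors, and the noise, and handles each with one exact identity. A further argument, not needed for this proof, shows that their upper bound is the exact value at every second-order rate.
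\end{abstract}

\section{Introduction}
A code of limited length must back off from capacity in order to be reliable. For memoryless channels, the size of this back-off is described by the second-order theory of Strassen \cite{Str}, Hayashi \cite{Hay}, and Polyanskiy, Poor, and Verd\'u \cite{PPV}. With a fixed number of antennas, the theory was extended to quasi-static fading by Yang \emph{et al.} \cite{YDKP} and to coherent block fading by Collins and Polyanskiy \cite{CP}.

Hoydis, Couillet, and Piantanida \cite{HCP} let the numbers of antennas grow in proportion to the block-length. The fading and the noise then produce fluctuations of the same order. Their bounds on the error probability rest on a CLT for the information density that holds for every input of full energy. Its proof is long. It solves two nested differential equations for characteristic functions, and the errors in the first are multiplied by $n$ in the second. It therefore needs a third-order expansion, a family of variance bounds, and a recursion for traces of products of resolvents. Similar Gaussian calculations have since been carried out for Rayleigh-product channels \cite{ZS}, with a rate of convergence, and for optical fiber channels \cite{ZXSD}. These works also leave a gap between the upper and lower bounds. Karadimitrakis, Moustakas, and Couillet \cite{KMC} found that the Gallager exponent near capacity agrees with the upper bound of \cite{HCP}.

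In this paper, we prove the results of \cite{HCP} by a shorter route.

\subsection{Contribution and outline}
For the i.i.d.\ Rayleigh model of Section~\ref{sec:model}, with $n/K=\beta$, $N/K=c$, and the noise level fixed, the main theorem of \cite{HCP} states that the optimal average error probability at second-order rate $r$ satisfies
\begin{equation}\label{eq:intro}
\min\Big\{\Phi\Big(\frac r{\theta_-}\Big),\frac12\Big\}\le \Pe(r|\beta,c)\le \Phi\Big(\frac r{\theta_+}\Big),
\end{equation}
with explicit constants $\theta_-<\theta_+$. We prove \eqref{eq:intro} (Theorem~\ref{thm:main}) and the underlying CLT (Theorem~\ref{thm:clt}) in Appendices~\ref{app:spectrum}--\ref{app:clt}. No limit theorem of random matrix theory and no result of \cite{HCP} is assumed. Three observations shorten the argument.
\begin{enumerate}
\item The information density is a sum of three terms, which can be averaged out in turn: first the noise, then the eigenvectors, then the eigenvalues. The terms that remain at each stage enter through a factor of modulus one, so errors are never amplified.
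\item The integration-by-parts identity for the eigenvalues has a factor of fixed sign. Hence this one identity gives the limit, the concentration, and the Gaussian fluctuations. The Poincar\'e--Nash inequality is not needed.
\item The CLT holds on the whole energy ball, with an explicit drift. The coding bounds then need neither an extra channel use nor a comparison of output distributions.
\end{enumerate}
In Appendix~\ref{app:exact}, on which nothing else depends, we show that the upper bound in \eqref{eq:intro} is an equality (Theorem~\ref{thm:exact}). We have not found this result in the literature.

Several ingredients are known. Splitting the variance by a singular value decomposition appears in \cite{CP} for fixed dimensions. The CLT for the log-determinant is in \cite{BS,HKLNP}. Our proof of it belongs to the loop-equation method of \cite{Joh,HKLNP,PS}, and testing such an equation against its own error is a familiar device; see, e.g., \cite{LS}. The CLT for the eigenvector term is a case of a theorem of Meckes and Meckes \cite[Theorem~2]{MM}, who also use infinitesimal rotations; we give a direct proof of that case. Lemma~\ref{lem:stein} is the method of Stein and Tikhomirov \cite{Ste,Tik}. Appendix~\ref{app:exact} builds on the observation of Polyanskiy and Verd\'u \cite{PV} that Lipschitz statistics of the output of a good code must be close to their Gaussian values.

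\subsection*{Notation and definitions}
We write $X^*$ for the conjugate transpose, $\|X\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. A matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal{CN}(0,1)$. Logarithms are natural, and $\iv^2=-1$. The dependence on $n$ is usually omitted.

\section{Channel model and problem statement}\label{sec:model}
Fix $\sigma>0$ and put $s=\sigma^2$. An input $X\in\CC^{K\times n}$ produces the output
\begin{equation}
Y=GX+\sigma W,\qquad G=H/\sqrt K,
\end{equation}
where $H\in\CC^{N\times K}$ and $W\in\CC^{N\times n}$ are independent standard Gaussian matrices. A code consists of $M$ equiprobable codewords in
\begin{equation}
\Sn=\{X:\ \|X\|_F^2\le nK\}
\end{equation}
and a decoder that observes $(Y,G)$. Its average error probability is denoted by $P_e^{(n)}$. All limits are taken as $n\to\infty$ with $n/K=\beta>0$ and $N/K=c>0$ fixed.

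For $u>0$, let $\delta_0(u)$ be the positive root of $u\delta^2+(1-c+u)\delta-c=0$, that is,
\begin{equation}
\delta_0(u)=\frac{c-1-u+\sqrt{(1-c+u)^2+4cu}}{2u}.
\end{equation}
With $\delta=\delta_0(s)$, the asymptotic capacity per transmit antenna is \cite{VS}
\begin{equation}\label{eq:C}
C=\log(1+\delta)+c\log\Big(1+\frac1{s(1+\delta)}\Big)-\frac\delta{1+\delta}.
\end{equation}

\begin{definition}[Optimal average error probability]
For real $r$, $\Pe(r|\beta,c)$ is the infimum of $\limsup P_e^{(n)}$ over all sequences of codes such that $\liminf\,(\log M-nKC)/\sqrt{nK}\ge r$.
\end{definition}

Let $p(Y|X,G)$ be the channel density, and let $q(Y|G)$ be its average over a standard Gaussian $X$. Put
\begin{equation}
Q=(GG^*+sI)^{-1},\qquad B=G^*QG,\qquad b=\tfrac1K\tr B,\qquad L=\log\det(I+GG^*/s).
\end{equation}
Under $q$, the columns of $Y$ are i.i.d.\ $\mathcal{CN}(0,Q^{-1})$. The information density and its normalized version are therefore
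\begin{equation}\label{eq:density}
\log\frac pq=nL+\tr Y^*QY-\tr W^*W,\qquad \Gamma=\frac{\log(p/q)-nKC}{\sqrt{nK}}.
\end{equation}

\section{Main result}
With $\delta'=\delta_0'(s)<0$, define
\begin{align}
h&=-\frac{s\delta'}{(1+\delta)^2},\qquad v=-\frac{\delta'}{(1+\delta)^4},\\
\theta_-^2&=-\beta\log\Big(1-\frac{\delta^2}{c(1+\delta)^2}\Big)+c+s^2\delta',\qquad \theta_+^2=\theta_-^2+v.
\end{align}
To an input $X$ we attach a number $\alpha$, a Hermitian matrix $A$, and a number $a$ by
\begin{equation}\label{eq:A}
I-\tfrac1nXX^*=\alpha I+A,\qquad \tr A=0,\qquad a=\tfrac1K\tr A^2.
\end{equation}
Thus $\alpha=1-\|X\|_F^2/(nK)$ is the unused fraction of the energy. On $\Sn$ we have $0\le\alpha\le1$, and $a\le K$ because $\tr A^2\le\tr(XX^*/n)^2\le K^2$. Finally, set
\begin{equation}\label{eq:theta}
\Gamma_0=\Gamma+\sqrt{nK}\,\alpha b,\qquad \theta(X)^2=\theta_-^2-2h\alpha+\beta va .
\end{equation}
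The constants $\theta_\pm$ and $\theta(X)$ are taken positive; Lemma~\ref{lem:g} shows that their squares are.

\begin{theorem}\label{thm:clt}
As $n\to\infty$,
\begin{equation}
\sup_{X\in\Sn}\ \sup_{z\in\mathbb R}\ \Big|\Pr[\Gamma_0\le z]-\Phi\Big(\frac z{\theta(X)}\Big)\Big|\to0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:clt}.
\end{IEEEproof}

If $X$ is random, independent of $(H,W)$, and $\|X\|_F^2=nK$, then $\Gamma_0=\Gamma$. Conditioning on $X$ shows that $\Gamma/\theta(X)$ converges in law to $\mathcal N(0,1)$, which is \cite[Theorem~2]{HCP}. The main theorem follows from Theorem~\ref{thm:clt}.

\begin{theorem}[{\cite[Theorem~3]{HCP}}]\label{thm:main}
For $r\le0$,
\begin{equation}
\Phi(r/\theta_-)\le\Pe(r|\beta,c)\le\Phi(r/\theta_+),
\end{equation}
and for $r>0$,
\begin{equation}
1/2\le\Pe(r|\beta,c)\le\Phi(r/\theta_+).
\end{equation}
\end{theorem}
\begin{IEEEproof}
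See Appendix~\ref{app:main}.
\end{IEEEproof}

With one more tool, Gaussian concentration, the gap can be closed.

\begin{theorem}\label{thm:exact}
For every real $r$, $\Pe(r|\beta,c)=\Phi(r/\theta_+)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{remark}[Origin of the variance]
The logarithmic term of $\theta_+^2$ comes from the eigenvalues of the channel, the term $v$ from its eigenvectors, and the term $c+s^2\delta'$ from the noise. For $c=\beta=1$ and $s=0.1$, they are about $0.761$, $0.083$, and $0.844$.
\end{remark}

\begin{remark}[On the energy constraint]
The converse in \cite{HCP} appends one channel use to bring every codeword to full energy. The information density then contains $(n+1)L$, whereas the expression used in \cite[Appendix~B-A]{HCP} retains $nL$. The difference is not negligible here, since $L/\sqrt{nK}\to C/\sqrt\beta$. Keeping $\alpha$ in Theorem~\ref{thm:clt} avoids this step, and the bounds hold as stated in \cite{HCP}.
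\end{remark}

\section{Summary and directions for future work}
The second-order bounds for the large i.i.d.\ Rayleigh channel follow from one Gaussian integral, one rotation identity, and one integration by parts. A modified reference density shows that the upper bound is exact. We have not estimated rates of convergence. The eigenvector step uses only the right unitary invariance of the channel, so it may also shorten the analysis of the models in \cite{ZS,ZXSD}.

\appendices

\section{Auxiliary results on information spectrum}\label{app:spectrum}
Part $(i)$ below is the Verd\'u--Han converse \cite{VH} with a free reference density, as in \cite{Hay,PPV}. Part $(ii)$ is Shannon's threshold bound \cite{Sha} for an input law conditioned on a set, as in \cite{Gal}.

\begin{lemma}\label{lem:coding}
Let $\gamma>0$.

$(i)$ If $\tilde q(Y|G)>0$ and $\int\tilde q(Y|G)\,dY\le\kappa$ for all $G$, then every code satisfies
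\begin{equation}
P_e^{(n)}\ge\inf_{X\in\Sn}\Pr[p/\tilde q\le\gamma]-\kappa\gamma/M.
\end{equation}

$(ii)$ If $\mathcal T\subset\Sn$ has standard Gaussian measure $\pi_n>0$, then for every $M$ some code of size $M$ satisfies
\begin{equation}
P_e^{(n)}\le\sup_{X\in\mathcal T}\Pr[p/q\le\gamma]+M/(\pi_n\gamma).
\end{equation}
\end{lemma}
\begin{IEEEproof}
$(i)$ Given $G$, let $\mathcal D_m$ be the decoding regions. The probability that decoding is correct and $p\le\gamma\tilde q$ is at most $M^{-1}\sum_m\gamma\int_{\mathcal D_m}\tilde q\le\kappa\gamma/M$.

$(ii)$ Draw the codewords independently from the standard Gaussian law conditioned on $\mathcal T$. Decode to the unique codeword with $p/q>\gamma$, if there is one. For fixed $(Y,G)$, the ratio $p/q$ has mean one under the unconditioned Gaussian law. By Markov's inequality, a codeword that was not sent passes the test with probability at most $1/(\pi_n\gamma)$. A union bound gives the claim on average over the codebook, and hence for some codebook.
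\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use Theorem~\ref{thm:clt} and the fact that $b\to g=\delta/(1+\delta)>0$ in probability, which is shown in \eqref{eq:lln}. All $o(1)$ terms are uniform in $X$.

\subsection{Proof of the lower bound}
Take a sequence of codes of second-order rate at least $r$, and fix $x<r$. With $\log\gamma=nKC+x\sqrt{nK}$ we have $\gamma/M\to0$. Lemma~\ref{lem:coding}$(i)$ with $\tilde q=q$ gives
\begin{equation}\label{eq:conv}
P_e^{(n)}\ge\inf_{X\in\Sn}\Pr[\Gamma\le x]-o(1).
\end{equation}
Put $y=x+\sqrt{nK}\,\alpha g/2$. If $\Gamma_0\le y$ and $b\ge g/2$, then $\Gamma\le x$. Hence
\begin{equation}
\Pr[\Gamma\le x]\ge\Phi(y/\theta(X))-o(1).
\end{equation}
If $y\ge0$, then $\Phi(y/\theta(X))\ge1/2$. If $y<0$, then $x\le y<0$ and $\alpha\le2|x|/(g\sqrt{nK})$. In that case $\theta(X)^2\ge\theta_-^2-o(1)$, so $\Phi(y/\theta(X))\ge\Phi(x/\theta_-)-o(1)$. Therefore $\liminf P_e^{(n)}\ge\min\{\Phi(x/\theta_-),1/2\}$. Let $x\uparrow r$.

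\subsection{Proof of the upper bound}
Fix $0<\eta<1/\beta$ and let
\begin{equation}
\mathcal T=\{X:\ 0\le\sqrt{nK}\,\alpha\le\eta,\ |a-1/\beta|\le\eta\}\subset\Sn.
\end{equation}
Let $X$ be standard Gaussian, with rows $x_j$. By the classical CLT, $\sqrt{nK}\,\alpha$ converges in law to $\mathcal N(0,1)$. Moreover,
\begin{equation}
a+\alpha^2=\frac1K\sum_j\Big(1-\frac{\|x_j\|^2}n\Big)^2+\frac1{nK}\sum_{j\ne k}\frac{|x_jx_k^*|^2}n .
\end{equation}
The first term has mean $1/n$. In the second, the summands have mean one and bounded variance, and they are independent for disjoint pairs of indices. By Chebyshev's inequality, $a\to1/\beta$ in probability. Thus $\pi_n\to\Phi(\eta)-1/2>0$.

Apply Lemma~\ref{lem:coding}$(ii)$ with $M=\lceil\exp(nKC+r\sqrt{nK})\rceil$ and $\log\gamma=nKC+(r+\eta)\sqrt{nK}$, so that $M/(\pi_n\gamma)\to0$. On $\mathcal T$ we have $\Gamma\ge\Gamma_0-\eta$, because $b\le1$, and $|\theta(X)^2-\theta_+^2|\le\beta v\eta+o(1)$. Theorem~\ref{thm:clt} gives
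\begin{equation}
\Pe(r|\beta,c)\le\max_{|w|\le\beta v\eta}\Phi\bigg(\frac{r+2\eta}{\sqrt{\theta_+^2+w}}\bigg).
\end{equation}
Let $\eta\downarrow0$. \hfill\IEEEQED

\section{Gaussian tools and related results}\label{app:tools}

\begin{lemma}[Normal approximation]\label{lem:stein}
Let $Z$ and $S$ be integrable real random variables. Suppose that $|\EE[Zf(Z)]-\EE[Sf'(Z)]|\le\varepsilon$ for all $f(z)=e^{\iv tz}$, $t\in\mathbb R$. Then, for $w\ge0$ and $t\in\mathbb R$,
\begin{equation}
\big|\EE e^{\iv tZ}-e^{-wt^2/2}\big|\le\tfrac12t^2\,\EE|S-w|+\varepsilon|t|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $\phi(t)=\EE e^{\iv tZ}$ satisfies $|\phi'(t)+wt\phi(t)|\le|t|\,\EE|S-w|+\varepsilon$. Now use
$\phi(t)-e^{-wt^2/2}=\int_0^te^{-w(t^2-x^2)/2}(\phi'(x)+wx\phi(x))\,dx$.
\end{IEEEproof}

The constants are simplest in the variable $g_u=\delta_0(u)/(1+\delta_0(u))$. We write $g=g_s$, $\Delta_u=c/g_u-g_u$, and $V=-\log(1-g^2/c)$.

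\begin{lemma}[Properties of $g_u$]\label{lem:g}
$(i)$ For all $x$, $ux-(1-x)(c-x)=(x-g_u)(c/g_u-x)$. If $x\le\min(1,c)$, then $c/g_u-x\ge u$. In particular, $\Delta_u\ge u$.

$(ii)$ We have
\begin{equation}
\int_s^\infty g_u\,\frac{du}u=C,\qquad \int_s^\infty\frac{g-g_u}{u-s}\,\frac{du}{\Delta_u}=V>0.
\end{equation}

$(iii)$ We have $h=-sg_s'>0$, $v=g-h-g^2>0$, and $\theta_-^2=\beta V+g+h$. Consequently, for $X\in\Sn$,
\begin{equation}\label{eq:split}
\theta(X)^2=\beta V+\beta va+\nu,\qquad \nu=g+h-2h\alpha>0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The equation for $\delta_0$ reads $ug_u=(1-g_u)(c-g_u)$. Hence $0<g_u<\min(1,c)$ and $g_u+c/g_u=1+c+u$, which gives $(i)$.

As $u$ runs from $s$ to $\infty$, $x=g_u$ decreases from $g$ to $0$, with
\[
\frac{du}u=-\Big(\frac1x+\frac1{1-x}+\frac1{c-x}\Big)dx,\qquad
\frac{du}{\Delta_u}=-\frac{dx}x,\qquad
u-s=\frac{(g-x)(c-gx)}{gx}.
\]
The first integral in $(ii)$ is thus $-\log(1-g)-c\log(1-g/c)-g$. This equals \eqref{eq:C}, since $(1-g)/s=g/(c-g)$. The second integral is $\int_0^g g\,(c-gx)^{-1}dx=V$.

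For $(iii)$, differentiate $g_u=\delta_0/(1+\delta_0)=c-u\delta_0$ to get $g_s'=\delta'/(1+\delta)^2=-\delta-s\delta'$. This derivative equals $-g/\Delta_s<0$. It follows that $h=-sg_s'$, that $g+h=c+s^2\delta'$, and that $g-g^2-h=(\delta+s\delta')/(1+\delta)^2=v$. Finally, $\nu\ge g-h=v+g^2$.
\end{IEEEproof}

\section{Proof of the main random matrix result}\label{app:clt}

\subsection{Preliminaries}
Let $\lambda=(\lambda_1,\dots,\lambda_K)$ be the eigenvalues of $G^*G$. For $u>0$, put $Q_u=(GG^*+uI)^{-1}$, $B_u=G^*Q_uG$, and $b_u=\frac1K\tr B_u$. The eigenvalues of $B_u$ are $\lambda_k/(\lambda_k+u)$, and its nonzero eigenvalues are those of $I-uQ_u$. Hence
\begin{equation}
0\le b_u\le\min(1,c),\qquad \tr Q_u=K(c-b_u)/u.
\end{equation}
Inserting $Y=GX+\sigma W$ and \eqref{eq:A} into \eqref{eq:density} gives
\begin{equation}\label{eq:dec}
\Gamma_0=\sqrt\beta\,(L-KC)-\sqrt\beta\,T+R,
\end{equation}
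where $T=\tr AB$ and, with $P=\sigma QGX$,
\begin{equation}
\sqrt{nK}\,R=nKb-\tr W^*(I-sQ)W+2\operatorname{Re}\tr W^*P .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:clt}}
Steps 1--3 treat the three terms of \eqref{eq:dec}, and we then multiply their characteristic functions. We assume $K\ge2$.

\subsection*{\underline{Step 1: The eigenvalues}}
Let $Z=\mathrm{const}+\sum_k\psi(\lambda_k)$, where $\psi(x)$ is $x/(x+u)$ or $\log(1+x/s)$, and let $f(z)$ be $z$ or $e^{\iv tz}$. Gaussian integration by parts states that $K\,\EE[G_{jk}F]=\EE[\partial F/\partial\overline{G}_{jk}]$ for smooth $F$ that is polynomially bounded together with its derivatives. We apply it to $F=(G^*Q_u)_{kj}f(Z)$, using
\[
\frac{\partial(G^*Q_u)_{kj}}{\partial\overline G_{jk}}=(Q_u)_{jj}\big(1-(B_u)_{kk}\big),\qquad
\frac{\partial Z}{\partial\overline G_{jk}}=\big(G\psi'(G^*G)\big)_{jk}.
\]
Summing over $j$ and $k$ gives
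\[
K^2\,\EE[b_uf(Z)]=\frac{K^2}u\,\EE[(c-b_u)(1-b_u)f(Z)]+\EE\big[f'(Z)\tr B_u\psi'(G^*G)\big].
\]
With $\epsilon_u=K(b_u-g_u)$ and Lemma~\ref{lem:g}$(i)$, this becomes
\begin{equation}\label{eq:loop}
\EE\Big[\epsilon_u\Big(\frac c{g_u}-b_u\Big)f(Z)\Big]
=\EE\Big[f'(Z)\,\frac uK\sum_k\frac{\lambda_k\psi'(\lambda_k)}{\lambda_k+u}\Big].
\end{equation}
We use \eqref{eq:loop} twice.

First take $Z=\epsilon_u$ and $f(z)=z$. The left side is at least $u\,\EE\epsilon_u^2$ by Lemma~\ref{lem:g}$(i)$. The right side is $\EE\frac1K\sum_ku^2\lambda_k/(\lambda_k+u)^3\le1$. Hence
\begin{equation}\label{eq:conc}
\EE\epsilon_u^2\le1/u.
\end{equation}
In particular $b_u\to g_u$ in $L^1$. For $u\ge s$, let
\[
D_u=\frac1K\sum_k\frac{\lambda_k}{(\lambda_k+s)(\lambda_k+u)}\in[0,1/u].
\]
For $u>s$, $D_u=(b-b_u)/(u-s)\to(g-g_u)/(u-s)$ in $L^1$. Since $|D_s-D_u|\le(u-s)/s^2$, also $D_s\to-g_s'$. As $sD_s=\frac1K\tr(B-B^2)$, we have in $L^1$
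\begin{equation}\label{eq:lln}
b\to g,\qquad \tfrac1K\tr B^2\to g-h.
\end{equation}

Next take $Z=L-KC$ and $f(z)=e^{\iv tz}$. Lemma~\ref{lem:g}$(ii)$ and the formula $\log(1+\lambda_k/s)=\int_s^\infty\frac{\lambda_k}{\lambda_k+u}\frac{du}u$ give $Z=\int_s^\infty\epsilon_u\,du/u$. Since $c/g_u-b_u=\Delta_u-\epsilon_u/K$, identity \eqref{eq:loop} reads
\[
\Delta_u\,\EE[\epsilon_uf(Z)]=u\,\EE[D_uf'(Z)]+\tfrac1K\EE[\epsilon_u^2f(Z)].
\]
Divide by $u\Delta_u$ and integrate over $u>s$. The bounds \eqref{eq:conc}, $D_u\le1/u$, and $\Delta_u\ge u$ justify Fubini's theorem and give
\[
\big|\EE[Zf(Z)]-\EE[Sf'(Z)]\big|\le\frac1{2s^2K},\qquad S=\int_s^\infty\frac{D_u}{\Delta_u}\,du.
\]
By dominated convergence and Lemma~\ref{lem:g}$(ii)$, $\EE|S-V|\to0$. Lemma~\ref{lem:stein} now yields, uniformly for bounded $t$,
\begin{equation}\label{eq:step1}
\EE e^{\iv t(L-KC)}=e^{-Vt^2/2}+o(1).
\end{equation}

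\subsection*{\underline{Step 2: The eigenvectors}}
Write $\EE_\lambda$ for expectation given $\lambda$. For unitary $U$, the map $G\mapsto GU$ preserves $\lambda$ and the law of $G$. Given $\lambda$, therefore, $B$ is a uniformly random unitary conjugate of a fixed matrix with eigenvalues in $[0,1]$. We may thus assume that $A=\operatorname{diag}(a_1,\dots,a_K)$, with $\sum_ja_j=0$ and $\sum_ja_j^2=Ka$.

Let $f$ be smooth and $J$ skew-Hermitian. Replacing $B$ by $e^{xJ}Be^{-xJ}$ does not change $\EE_\lambda[B_{jk}f(T)]$. Differentiating at $x=0$ gives
\[
\EE_\lambda\big[(JB-BJ)_{jk}f(T)+B_{jk}f'(T)\tr A(JB-BJ)\big]=0.
\]
The left side is complex-linear in $J$, so it vanishes for every matrix $J$. The choice $J=e_je_k^*$ gives
\[
\EE_\lambda[(B_{jj}-B_{kk})f(T)]=(a_j-a_k)\,\EE_\lambda[|B_{jk}|^2f'(T)].
\]
Multiply by $(a_j-a_k)/(2K)$ and sum over $j$ and $k$. Since $\tr A=0$, we obtain
\begin{equation}\label{eq:rot}
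\EE_\lambda[Tf(T)]=\EE_\lambda[Sf'(T)],\qquad
S=\frac1{2K}\sum_{j,k}(a_j-a_k)^2|B_{jk}|^2=\frac{\tr A^2B^2-\tr(AB)^2}K.
\end{equation}
As $\sum_k|B_{jk}|^2\le1$, we have $S\le2a$. Taking $f(z)=z$ gives
\begin{equation}\label{eq:T2}
\EE_\lambda(\tr AB)^2\le2a\le2K.
\end{equation}
The same argument applies with $B-B^2$ in place of $B$.

It remains to estimate $S$. If $\omega$ is uniform on the unit sphere of $\CC^m$, then $(|\omega_k|^2)_k$ is uniform on the simplex. Hence, for real $x_k$,
\begin{equation}\label{eq:sphere}
\EE\Big(\sum_kx_k|\omega_k|^2\Big)^2=\frac{(\sum_kx_k)^2+\sum_kx_k^2}{m(m+1)}.
\end{equation}
With $m=K$, this shows that $B_{jj}$ and $(B^2)_{jj}$ have conditional variance at most $1/K$. Their conditional means are $b$ and $\frac1K\tr B^2$. Now
\[
\tr A^2B^2=\sum_ja_j^2(B^2)_{jj},\qquad
\tr(AB)^2=\sum_ja_j^2B_{jj}^2+\sum_ja_j\xi_j,\qquad
\xi_j=\sum_{k\ne j}a_k|B_{jk}|^2.
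\]
The vector $(B_{jk})_{k\ne j}$ has norm at most one and a unitarily invariant law on $\CC^{K-1}$. By \eqref{eq:sphere} and $\sum_{k\ne j}a_k=-a_j$, we get $\EE_\lambda\xi_j^2\le a/(K-1)$. Since $\sum_j|a_j|\le K\sqrt a$, it follows that
\begin{equation}\label{eq:ABAB}
\EE_\lambda\Big|\tfrac1K\tr A^2B^2-\tfrac aK\tr B^2\Big|\le\frac a{\sqrt K},\qquad
\EE_\lambda\Big|\tfrac1K\tr(AB)^2-ab^2\Big|\le\frac{4a}{\sqrt K}.
\end{equation}
Lemma~\ref{lem:stein}, applied conditionally to \eqref{eq:rot} with $w=va$, gives
\begin{equation}\label{eq:step2}
\big|\EE_\lambda e^{\iv tT}-e^{-vat^2/2}\big|\le\frac{at^2}2\Big(\frac5{\sqrt K}+\Big|\tfrac1K\tr B^2-b^2-v\Big|\Big).
\end{equation}
The last factor does not depend on $X$. It tends to zero in $L^1$ by \eqref{eq:lln} and Lemma~\ref{lem:g}$(iii)$.

\subsection*{\underline{Step 3: The noise}}
Fix $G$ and work in an eigenbasis of $I-sQ$, with eigenvalues $\mu_j\in[0,1]$. Then $\sqrt{nK}R$ is the sum over $j\le N$ and $l\le n$ of the independent terms $\mu_j(1-|W_{jl}|^2)+2\operatorname{Re}(\overline W_{jl}P_{jl})$. A Gaussian integral shows that the characteristic function of one term at $y\in\mathbb R$ is
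\[
\frac{e^{\iv y\mu_j}}{1+\iv y\mu_j}\exp\Big(-\frac{y^2|P_{jl}|^2}{1+\iv y\mu_j}\Big)
=\exp\Big(-\frac{y^2}2\big(\mu_j^2+2|P_{jl}|^2\big)+O\big(|y|^3(1+|P_{jl}|^2)\big)\Big),
\]
with an absolute implied constant. Since $sG^*Q^2G=B-B^2$, we have $\|P\|_F^2=\tr(B-B^2)XX^*\le nK$. Take $y=t/\sqrt{nK}$ and multiply over $j$ and $l$. For bounded $t$,
\begin{equation}\label{eq:step3}
\EE[e^{\iv tR}\,|\,G]=e^{-\nu_Gt^2/2}+O(1/K),
\end{equation}
where
\[
\nu_G=\tfrac1K\tr B^2+\tfrac{2(1-\alpha)}K\tr(B-B^2)-\tfrac2K\tr A(B-B^2)\ge0.
\]
The last term has mean square at most $8/K$, by \eqref{eq:T2} for $B-B^2$. Thus \eqref{eq:lln} gives $\EE|\nu_G-\nu|\to0$ uniformly in $X$, with $\nu$ as in \eqref{eq:split}.

\subsection*{\underline{Conclusion}}
Take any sequence of inputs $X\in\Sn$, fix $t$, and put $\tau=t/\theta(X)$. By \eqref{eq:split}, both $\tau$ and $a\tau^2$ are bounded. Applying \eqref{eq:step3}, \eqref{eq:step2}, and \eqref{eq:step1} in this order to \eqref{eq:dec}, we find
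\begin{align*}
\EE e^{\iv\tau\Gamma_0}
&=e^{-\nu\tau^2/2}\,\EE e^{\iv\tau\sqrt\beta(L-KC-T)}+o(1)\\
&=e^{-(\nu+\beta va)\tau^2/2}\,\EE e^{\iv\tau\sqrt\beta(L-KC)}+o(1)\\
&=e^{-(\nu+\beta va+\beta V)\tau^2/2}+o(1)=e^{-t^2/2}+o(1).
\end{align*}
By L\'evy's theorem, the distribution function of $\Gamma_0/\theta(X)$ converges to $\Phi$. The convergence is uniform in $z$ because $\Phi$ is continuous, and uniform in $X$ because the sequence was arbitrary. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Only the converse is needed. We modify $q$ so as to penalize inputs for which $a$ is far from $1/\beta$.

Let $F\ge0$ be a function of a standard Gaussian matrix that is $1$-Lipschitz for the Frobenius norm. Gaussian concentration \cite[Theorem~5.6]{BLM} states that $\Pr[|F-\EE F|\ge x]\le2e^{-x^2}$. The triangle inequality in $L^4$ then gives $|(\EE F^4)^{1/4}-\EE F|\le2$. Hence, for an absolute constant $\kappa$,
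\begin{equation}\label{eq:subg}
\EE\exp\Big\{\tfrac12\big(F-(\EE F^4)^{1/4}\big)^2\Big\}\le\kappa.
\end{equation}
We take $F=\|Q^{1/2}Y\|_4$, where $\|\Xi\|_4=(\tr(\Xi\Xi^*)^2)^{1/4}\le\|\Xi\|_F$ is the Schatten norm. For fixed $\Xi\in\CC^{N\times n}$ and nonnegative definite $\Sigma$, summing $\EE|y_l^*y_m|^2$ over the columns $y_l,y_m$ of $\Xi+\Sigma^{1/2}W$ gives
\begin{equation}\label{eq:fourth}
\EE\|\Xi+\Sigma^{1/2}W\|_4^4=\|\Xi\Xi^*+n\Sigma\|_F^2+2\|\Xi\|_F^2\tr\Sigma+n(\tr\Sigma)^2.
\end{equation}
Under $q$, the matrix $Q^{1/2}Y$ is standard Gaussian, so $F$ has fourth moment $F_0^4=n^2N+nN^2$. By \eqref{eq:subg}, $\tilde q=q\,e^{(F-F_0)^2/2}$ has mass at most $\kappa$. Lemma~\ref{lem:coding}$(i)$ then gives \eqref{eq:conv} with $\Gamma$ replaced by
\[
\widetilde\Gamma=\Gamma-\frac{(F-F_0)^2}{2\sqrt{nK}}\le\Gamma\le\Gamma_0.
\]
It suffices to show that $\liminf\Pr[\widetilde\Gamma\le x]\ge\Phi(x/\theta_+)$ for every real $x$ and every sequence $X\in\Sn$. Passing to a subsequence, we may assume that $\alpha$ converges and that $a$ converges in $[0,\infty]$. We use the usual symbols $O_P$ and $o_P$ for orders in probability. By Theorem~\ref{thm:clt}, $\Gamma_0=O_P(\sqrt{1+a})$.

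\emph{Case 1: $\lim\alpha>0$.} The drift $\sqrt{nK}\alpha b$ is of order $K$, while $\Gamma_0=O_P(\sqrt K)$. Thus $\widetilde\Gamma\to-\infty$ in probability.

\emph{Case 2: $\alpha\to0$ and $a\to1/\beta$.} Then $\theta(X)\to\theta_+$, and the claim follows from $\widetilde\Gamma\le\Gamma_0$ and Theorem~\ref{thm:clt}.

\emph{Case 3: $\alpha\to0$ and $\lim a\ne1/\beta$.} Let $F_1^4=\EE[F^4|G]$ and $A_1=\alpha I+A$. Apply \eqref{eq:fourth} with $\Xi=Q^{1/2}GX$ and $\Sigma=sQ$, for which
\[
\Xi\Xi^*+n\Sigma=n\big(I-Q^{1/2}GA_1G^*Q^{1/2}\big),\qquad
\|\Xi\|_F^2=n(Kb-\tr A_1B),\qquad \tr\Sigma=K(c-b).
\]
The result is
\begin{equation}\label{eq:excess}
\frac{F_1^4-F_0^4}{n^2K}
=\frac{\tr(A_1B)^2}K-\frac{b^2}\beta-2\Big(1+\frac{c-b}\beta\Big)\frac{\tr A_1B}K
=g^2\Big(a-\frac1\beta\Big)+o_P(1+a).
\end{equation}
For the second equality, $\frac1K\tr A_1B=\alpha b+T/K\to0$ in probability by \eqref{eq:T2}. Replacing $A_1$ by $A$ in the first term costs at most $2\alpha\sqrt a+\alpha^2$. Then \eqref{eq:ABAB} and \eqref{eq:lln} apply.

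In the present case, $|a-1/\beta|/(1+a)$ is eventually bounded away from zero. With probability tending to one, $|F_1^4-F_0^4|$ is therefore at least a positive constant times $K^3(1+a)$, while $F_0^4$ and $F_1^4$ are at most a constant times $K^3(1+a)$. On that event, for some constant $\eta>0$,
\[
|F_1-F_0|\ge\frac{|F_1^4-F_0^4|}{4\max(F_0,F_1)^3}\ge\eta\,K^{3/4}(1+a)^{1/4}.
\]
Given $G$, the function $F$ is $1$-Lipschitz in $W$, because $sQ$ has norm at most one. So $F-F_1=O_P(1)$ by \eqref{eq:subg}. With probability tending to one, the penalty $(F-F_0)^2/(2\sqrt{nK})$ thus exceeds a positive constant times $\sqrt{K(1+a)}$. This dominates $\Gamma_0$, and again $\widetilde\Gamma\to-\infty$ in probability.

The claim holds in all three cases. Letting $x\uparrow r$ in \eqref{eq:conv} completes the proof. \hfill\IEEEQED

\end{document}
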